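# Nonsmooth Convex Optimization with Almost-Functional Subdifferentials Has Dimension-Free Query Complexity $\Theta(\epsilon^{-2}/\log\epsilon^{-1})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free query complexity of minimizing a convex Lipschitz function given an *almost-functional subdifferential*, a set-valued oracle introduced by Jia and Rinard. With this oracle, their TRAFS algorithm reaches error $\epsilon$ in $O(\epsilon^{-2})$ iterations, or $O(\epsilon^{-1})$ under strong convexity, as does the subgradient method. We show that both bounds can be improved by exactly one logarithmic factor. For fixed problem constants, and in the worst case over functions and valid oracles, the complexities are $\Theta(\epsilon^{-2}/\log\epsilon^{-1})$ and $\Theta(\epsilon^{-1}/\log\epsilon^{-1})$. A deterministic algorithm attains these rates. The lower bounds hold in polynomial dimension against randomized algorithms that choose every slack adaptively and see every returned set in full. More generally, for sufficiently small $\epsilon$, we give a formula for the complexity, tight up to absolute constants, when the quadratic term of the oracle is replaced by any continuous scale-invariant higher-order remainder.

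## 1. Introduction

We study how many oracle queries are needed to solve $\min_{x\in C}f(x)$ to absolute error $\epsilon$. Here $C\subset\mathbb R^n$ is a compact convex set of diameter at most $R$, and $f$ is convex and $L$-Lipschitz near $C$.

If a query returns one subgradient, the dimension-free answer is $\Theta(L^2R^2/\epsilon^2)$ [14]. Jia and Rinard [10] instead let a query return a set of approximate subgradients, the *functional subdifferential*. For a requested slack $s$, this set bounds $f$ from below globally with error $s$. It also bounds $f$ from above within distance $s/(2L)$, with a quadratic remainder of fixed curvature. Their TRAFS algorithm then needs $O(\epsilon^{-1})$ iterations.

For objectives such as those containing Euclidean norms, they use the weaker *almost-functional subdifferential*, whose curvature $\beta_0/s$ grows as the slack shrinks. Their guarantee becomes $O(\epsilon^{-2})$, or $O(\epsilon^{-1})$ for strongly convex functions [10, Theorem 5.16]. This leaves a wide range of possibilities. Error $s$ with curvature proportional to $1/s$ is the trade-off behind the $O(\epsilon^{-1})$ rate of smoothing [15], so the exponent might be improvable. The oracle might also be worth no more than one subgradient.

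We show that neither is the case. For fixed $L$, $R$ and $\beta_0>0$, the complexity as $\epsilon\to0$ is
$$
\Theta\!\left(\frac{\beta_0R^2}{\epsilon^2\,\ln\frac{\beta_0R}{L\epsilon}}\right).
$$
For $\alpha$-strongly convex functions, the same formula holds with $\sqrt{\epsilon/\alpha}$ in place of $R$. Corollary 6.8 gives the joint dependence on all the constants.

The logarithm comes from a harmonic sum, which is easiest to see for a general remainder $s\,\omega(\|y-x\|/s)$ (Definition 4.1). Let $\omega^*$ be the conjugate of $\omega$, and let $N$ be the least integer with
$$
\sum_{m=1}^N\omega^*\!\left(\frac{\epsilon}{R}\sqrt{\frac Nm}\right)\ge1 .
$$
Once $LR/\epsilon$ exceeds an absolute constant, the complexity is $\Theta(\min\{N,L^2R^2/\epsilon^2\})$ (Theorem 6.7). Among the remainders $\omega(r)=(Lr)^q$, the quadratic one is critical. The gain over the subgradient method is polynomial for $q>2$, logarithmic for $q=2$, and at most a constant for $1<q<2$ (Corollary 6.9).

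The upper bounds come from an algorithm that mixes short descent steps with long projection steps, which may increase the objective (Section 5). The lower bounds come from a function that hides a path in a tree (Section 6). All bounds concern the number of queries, in the worst case over both the function and its oracle. A particular oracle for a structured function may allow faster methods.

## 2. Related work

The closest work is [10], which defines the oracle and proves the upper bounds quoted above. We know of no better upper bound and no published lower bound for almost-functional subdifferentials.

The lower bound of Nemirovski and Yudin [14] extends to all local oracles, whose answers depend only on an arbitrarily small neighborhood of the query [2]. An almost-functional subdifferential is not local, since it must describe $f$ on a ball whose radius the algorithm chooses. Our algorithm shows that the classical bound fails for it.

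Several other models interpolate between smooth and nonsmooth optimization. Devolder, Glineur and Nesterov [6] observe that an ordinary subgradient gives a quadratic upper model of curvature $O(L^2/s)$ if $s$ is added to that model. The upper model studied here has no additive error, so it can certify descent. Smoothing [15] requires gradients of a single smooth approximation of $f$. Ball acceleration [5] requires minimizing $f$ over balls. Diakonikolas and Guzmán [7] keep the usual oracle and restrict the local variation of the subgradients.

Our algorithm uses known ingredients. Its long step is a set-valued version of the Polyak step [16] and of the projection in level methods [12]. Its short step is a descent step in the spirit of Goldstein [8] and TRAFS. Progress in either objective value or distance also underlies linear coupling [1] and the analysis of Kong and Lewis [11]. We add a threshold for long steps that rises during each run of short steps, and this produces the harmonic sum.

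Our lower bound uses Nemirovski's chain of affine pieces with decreasing offsets [13] and the usual progress argument for randomized algorithms; see, e.g., [17]. Bubeck et al. [4] add a wall to this chain to conceal its later pieces. Pieces with harmonic weights on earlier coordinates appear in the last-iterate lower bounds of Harvey et al. [9]. Our setting has a further difficulty: every answer must bound the undiscovered pieces from above, at any slack, without identifying them. The tree construction resolves it.

## 3. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_r[x]$ for the closed ball of radius $r$ about $x$, and $[\![a,b]\!]\equiv[a,b]\cap\mathbb Z$. The support function of a compact set $H$ is $\sigma_H(d)\equiv\max_{g\in H}g^\top d$.

For a convex $\phi:\mathbb R^n\to\mathbb R$ and $s\ge0$, the $s$-subdifferential is
$$
\partial_s\phi(x)\equiv\{g\mid \forall y\in\mathbb R^n:\ \phi(y)\ge\phi(x)+g^\top(y-x)-s\}.
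$$
It is nonempty, convex and compact. It contains the slope of every affine function $p\le\phi$ with $\phi(x)-p(x)\le s$. It also satisfies $\partial_s\phi(x)+\partial_{s'}\psi(x)\subset\partial_{s+s'}(\phi+\psi)(x)$.

## 4. Subdifferentials with a remainder

### 4.1. Introducing the oracle

**Definition 4.1** ($\omega$-subdifferential). A *remainder with constant $L>0$* is a continuous function $\omega:[0,\frac1{2L}]\to[0,\infty)$ with $\omega(r)=o(r)$ as $r\to0$.

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $S$ be open and convex. An *$\omega$-subdifferential* of $f$ over $S$ assigns a nonempty compact convex set $G(x,s)$ to each $x\in S$ and each slack $s\ge0$, such that for all $y\in S$,
$$
f(y)\ge f(x)+\sigma_{G(x,s)}(y-x)-s, \tag{4.1}
$$
and, if $s>0$ and $\|y-x\|\le\frac s{2L}$,
$$
f(y)\le f(x)+\sigma_{G(x,s)}(y-x)+s\,\omega\!\left(\frac{\|y-x\|}{s}\right). \tag{4.2}
$$

*Remark 4.2.* The choice $\omega(r)=\beta_0r^2/2$ gives the almost-functional subdifferential with associated constants $(L,\beta_0)$ [10, Definition 5.15]. That definition also names a validity radius of at least $s/(2L)$. Our algorithm only uses this minimum radius, and our hard instances can report it exactly. As in [10], the same $L$ also bounds the Lipschitz constant of $f$.

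**Definition 4.3** (Query complexity). An instance consists of a nonempty compact convex set $C$, an open convex set $S\supset C$, a convex function $f$ that is $L$-Lipschitz over $S$, and an $\omega$-subdifferential $G$ of $f$ over $S$. We consider two settings.

- In the *convex setting*, $C$ has diameter at most $R$, and $\gamma\equiv\epsilon/R$.
- In the *strongly convex setting*, $f$ is $\alpha$-strongly convex over $S$, and $\gamma\equiv\sqrt{\alpha\epsilon}$.

An algorithm knows $C$, $S$, $\omega$ and all the constants. A query $(x,s)\in S\times[0,\infty)$ returns $f(x)$ and the whole set $G(x,s)$. The *query complexity* is the least number of queries with which some randomized algorithm, on every instance in every dimension, outputs with probability at least $1/2$ a point $x\in C$ satisfying $f(x)-\min_Cf\le\epsilon$.

### 4.2. The complexity index of a remainder

For $\kappa\ge0$, let
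$$
\omega^*(\kappa)\equiv\max_{0\le r\le1/(2L)}\big(\kappa r-\omega(r)\big). \tag{4.3}
$$
This function is convex and nondecreasing, with $\omega^*(0)=0$. For $\kappa>0$ and $c\ge1$, it satisfies
$$
0<\omega^*(\kappa)\le\frac{\kappa}{2L},\qquad \omega^*(c\kappa)\ge c\,\omega^*(\kappa). \tag{4.4}
$$

**Definition 4.4** (Complexity index). For $\gamma>0$ and integers $N\ge1$, define
$$
\Phi(N,\gamma)\equiv\sum_{m=1}^N\omega^*\!\left(\gamma\sqrt{N/m}\right),\qquad N_\omega(\gamma)\equiv\min\{N\mid\Phi(N,\gamma)\ge1\}.
$$
The function $\Phi$ is nondecreasing in both arguments, so $N_\omega$ is nonincreasing.

**Lemma 4.5.** For every integer $j\ge1$ and real $c\ge1$:

1. $\Phi(jN,\gamma)\ge j\,\Phi(N,\gamma)$ and $\Phi(j^2N,\gamma)\ge\Phi(N,j\gamma)$.
2. $L/\gamma\le N_\omega(\gamma)<\infty$.
3. $N_\omega(\gamma/j)\le j^2N_\omega(\gamma)$ and $N_\omega(c\gamma)\le\lceil c^{-2/3}N_\omega(\gamma)\rceil$.

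*Proof.* Split the terms of $\Phi(jN,\gamma)$ into $N$ consecutive groups of size $j$. Each term of the $m$-th group is at least the $m$-th term of $\Phi(N,\gamma)$. Also, the first $N$ terms of $\Phi(j^2N,\gamma)$ sum to $\Phi(N,j\gamma)$. This proves item 1, the finiteness in item 2, and the first half of item 3. By (4.4), $\Phi(N,\gamma)\le\gamma N/L$, which completes item 2.

Finally, let $N=N_\omega(\gamma)$ and $N'=\lceil c^{-2/3}N\rceil\le N$, so that $c\sqrt{N'}\ge c^{2/3}\sqrt N$. By (4.4) and the monotonicity of the terms,
$$
\Phi(N',c\gamma)\ge c^{2/3}\sum_{m=1}^{N'}\omega^*\!\left(\gamma\sqrt{N/m}\right)\ge c^{2/3}\frac{N'}{N}\,\Phi(N,\gamma)\ge1. \qquad\square
$$

**Proposition 4.6** (Index of the almost-functional subdifferential). Let $\omega(r)=\beta_0r^2/2$ with $\beta_0>0$. Assume $A\equiv L/\gamma\ge1$, and define
$$
K\equiv\max\{A,\ \beta_0/\gamma^2\},\qquad \Psi\equiv\frac{K}{1+\ln(K/A)}.
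$$
Then $\Psi\le N_\omega(\gamma)\le\lceil16\Psi\rceil$.

*Proof.* The value $\omega^*(\kappa)$ lies between $\frac14$ and $\frac12$ times $\min\{\kappa^2/\beta_0,\kappa/L\}$. For the lower estimate, take $r=\frac12\min\{\kappa/\beta_0,1/L\}$ in (4.3). Thus for $z\in(0,1]$,
$$
\tfrac14\varphi(z)\le\omega^*(\gamma/\sqrt z)\le\tfrac12\varphi(z),\qquad\text{where }\varphi(z)\equiv\min\left\{\frac1{Kz},\frac1{A\sqrt z}\right\}.
$$
The function $\varphi$ is decreasing, and splitting at $z=(A/K)^2$ gives $\int_0^1\varphi=2/\Psi$. Hence $\Phi(N,\gamma)\le N/\Psi$, which proves the first inequality.

Let $u\equiv K/A\ge1$ and $N=\lceil16\Psi\rceil$. Since $1+\ln u\le2\sqrt u$, we have $\Psi\ge\sqrt u/2$, so $N\ge4\sqrt u$. For $z\ge1/(4\sqrt u)$ we have $A\sqrt z\le2Kz$. Therefore
$$
\Phi(N,\gamma)\ge\frac N4\int_{1/N}^1\varphi\ge\frac N4\cdot\frac{\ln(4\sqrt u)}{2K}\ge\frac{N}{16\Psi}\ge1. \qquad\square
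$$

## 5. The long–short step algorithm

### 5.1. The algorithm and its convergence analysis

Algorithm 5.1 tries to bring the objective within $\epsilon$ of a target level $\ell$. Its counter $m$ is the position of the current iteration since the last long step.

> **Algorithm 5.1** (Long–short steps)
>
> **Input:** $x_0\in C$, a level $\ell$, an accuracy $\epsilon>0$, and a distance bound $R>0$.
>
> 1. Set $N\leftarrow8N_\omega(\epsilon/R)$ and $m\leftarrow1$.
> 2. For $k=0,\dots,2N-1$:
>    - Set $h_k\leftarrow f(x_k)-\ell$. If $h_k\le\epsilon$, exit the loop.
>    - Let $d_k$ be the shortest vector in $\{d\mid x_k+d\in C,\ \sigma_{G(x_k,h_k/2)}(d)\le-h_k/2\}$. If this set is empty, exit the loop. Set $\rho_k\leftarrow\|d_k\|$.
>    - If $\rho_k^2>mR^2/N$, set $\lambda_k\leftarrow1$ and $m\leftarrow1$. *(Long step)*
>    - Otherwise, let $r_k$ attain the maximum in (4.3) for $\kappa=h_k/(2\rho_k)$. Set $\lambda_k\leftarrow h_kr_k/(2\rho_k)$ and $m\leftarrow m+1$. *(Short step)*
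>    - Set $x_{k+1}\leftarrow x_k+\lambda_kd_k$.
> 3. Return the iterate with the smallest objective value.

The algorithm makes at most $4N+1$ queries. When the constraint $x_k+d\in C$ is inactive, its subproblem is a rescaling of the dual form of the TRAFS subproblem [10, Section 5.6]. Below, $x^*$ is a minimizer of $f$ over $C$.

**Lemma 5.1.** Every step has $\lambda_k\in[0,1]$, so all iterates lie in $C$. If step $k$ is short and $h_{k+1}>0$, then
$$
\frac{\epsilon}{h_{k+1}}\ge\frac{\epsilon}{h_k}+\frac12\,\omega^*\!\left(\frac{\epsilon}{2\rho_k}\right). \tag{5.1}
$$

*Proof.* Let $s=h_k/2$. As $\lambda\to0^+$, the Lipschitz property and (4.2) give
$$
-L\lambda\rho_k\le f(x_k+\lambda d_k)-f(x_k)\le-\lambda s+o(\lambda).
$$
Hence $\rho_k\ge s/L$, and a short step has $\lambda_k\le Lr_k\le\frac12$.

A short step has length $sr_k\le s/(2L)$. By (4.2),
$$
h_{k+1}\le h_k-\lambda_ks+s\,\omega(r_k)=h_k\left(1-\tfrac12\omega^*(s/\rho_k)\right).
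$$
Taking reciprocals gives $\frac{\epsilon}{h_{k+1}}\ge\frac\epsilon{h_k}+\frac{\epsilon}{2h_k}\omega^*(s/\rho_k)$. Now apply (4.4) with $c=h_k/\epsilon\ge1$. $\square$

**Lemma 5.2.** If $f(x^*)\le\ell$ and $\|x_0-x^*\|\le R$, then Algorithm 5.1 returns a point of value at most $\ell+\epsilon$.

*Proof.* Suppose every iterate has $h_k>\epsilon$. Let $z_k\equiv x^*-x_k$. By (4.1),
$$
\sigma_{G(x_k,h_k/2)}(z_k)\le f(x^*)-f(x_k)+h_k/2\le-h_k/2 .
$$
So $z_k$ is feasible for the subproblem, and all $2N$ iterations are executed. Since $d_k$ is the shortest vector of a convex set containing $z_k$, we have $d_k^\top z_k\ge\rho_k^2$. It follows that
$$
\|z_{k+1}\|^2\le\|z_k\|^2-\lambda_k\rho_k^2 .
$$

Cut the sequence of iterations after each long step. A block of $m$ iterations that ends in a long step decreases $\|z_k\|^2$ by more than $mR^2/N$. These blocks therefore contain fewer than $N$ iterations in total, and they are followed by at least $N$ consecutive short steps.

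The $m$-th of these short steps has $\rho_k\le R\sqrt{m/N}$. Sum (5.1) over the first $N$ of them. By Lemma 4.5, the resulting iterate $x_{k'}$ satisfies
$$
\frac{\epsilon}{h_{k'}}\ge\frac12\,\Phi\!\left(8N_\omega(\epsilon/R),\frac{\epsilon}{2R}\right)\ge\Phi\!\left(N_\omega(\epsilon/R),\frac\epsilon R\right)\ge1 .
$$
This contradicts $h_{k'}>\epsilon$. $\square$

Restarting removes the need to know a valid level.

**Theorem 5.3.** In the convex setting with $L/\gamma\ge2$, a deterministic algorithm finds a point of error at most $\epsilon$ with $O(N_\omega(\gamma))$ queries.

*Proof.* Suppose $x\in C$ has error at most $\Delta$. Run Algorithm 5.1 from $x$ with level $f(x)-\Delta/2$, accuracy $\Delta/4$ and distance bound $R$. If the error of $x$ is at least $\Delta/2$, Lemma 5.2 shows that it decreases by at least $\Delta/4$. Otherwise the output is no worse than $x$. In both cases the new error is at most $3\Delta/4$.

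Start with $\Delta=LR$, and repeat with $\Delta\leftarrow3\Delta/4$ until $\Delta\le\epsilon$. Number the phases $i=0,1,\dots$ backward from the last one. In phase $i$, the ratio of accuracy to distance bound is at least $(4/3)^i\gamma/4$. By Lemma 4.5, this phase uses $O(1+(3/4)^{2i/3}N_\omega(\gamma))$ queries. There are $O(\log(L/\gamma))=O(N_\omega(\gamma))$ phases, so the total is $O(N_\omega(\gamma))$. $\square$

### 5.2. Strongly convex objectives

**Theorem 5.4.** In the strongly convex setting with $L/\gamma\ge2$, a deterministic algorithm finds a point of error at most $\epsilon$ with $O(N_\omega(\gamma))$ queries.

*Proof.* For $x\in C$,
$$
\tfrac\alpha2\|x-x^*\|^2\le f(x)-f(x^*)\le L\|x-x^*\|.
$$
So every feasible point has error at most $2L^2/\alpha$, and a point of error at most $\Delta$ lies within $\sqrt{2\Delta/\alpha}$ of $x^*$.

Use the restarts of Theorem 5.3, starting from $\Delta=2L^2/\alpha$ and with distance bound $\sqrt{2\Delta/\alpha}$. In phase $i$, the ratio of accuracy to distance bound is $\sqrt{\alpha\Delta/32}\ge(4/3)^{i/2}\gamma/6$. This phase uses $O(1+(3/4)^{i/3}N_\omega(\gamma))$ queries, and there are again $O(\log(L/\gamma))$ phases. $\square$

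## 6. The lower bound

The hard function encodes a secret path in a tree. The oracle answers using a truncation of the function that depends only on an initial part of the path. Each omitted affine piece has substitutes in the truncation with nearly the same slope. These substitutes are present for every possible continuation of the path, so they do not reveal the true one.

### 6.1. Constructing the hard instance

We first work in normalized units. Fix an integer $N\ge1$ and a remainder $\omega$ with constant $L$, and assume
$$
L\ge40,\qquad \sum_{m=1}^N\theta_m\le\frac1{2500},\qquad\text{where }\theta_m\equiv\omega^*(40/\sqrt m). \tag{6.1}
$$
The numbers $\theta_m$ are positive and nonincreasing. Set
$$
S\equiv\{x\mid\|x\|<LN/2\},\quad \delta\equiv\frac1{60N^2},\quad J\equiv\left\lceil\frac{L^2N^2}{2\delta^2}\right\rceil,\quad b\equiv100NJ .
$$

**The tree.** Take the complete $b$-ary tree of depth $2N$, and call its non-root vertices *nodes*. For a node $\nu$ of depth $i$ and $l\in[\![1,i]\!]$, let $\nu(l)$ be its ancestor at depth $l$, with $\nu(i)=\nu$.

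Fix unit vectors $e_\nu\in\mathbb R^n$ with $|e_\nu^\top e_{\nu'}|\le1/J$ for distinct nodes. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for some $n=O(J^2N\log b)$. These vectors are known to the algorithm.

Write $x_\nu\equiv e_\nu^\top x$. By Gershgorin's theorem, the Gram matrix of any set $I$ of at most $J$ nodes has norm at most $2$. Hence
$$
\Big\|\sum_{\nu\in I}c_\nu e_\nu\Big\|^2\le2\sum_{\nu\in I}c_\nu^2,\qquad \sum_{\nu\in I}x_\nu^2\le2\|x\|^2. \tag{6.2}
$$
We call $x$ *quiet at $\nu$* if $|x_{\nu'}|\le\delta$ for $\nu'=\nu$ and for all descendants $\nu'$ of $\nu$.

**The weights.** Let $v_m\equiv16\theta_m/m$ for $m\le N$ and $v_m\equiv0$ for $m>N$. Let $w_m\equiv\sum_{l\ge m}v_l$. Both sequences are nonincreasing, and
$$
\sum_{m\ge1}w_m=\sum_{m\ge1}mv_m=16\sum_{m=1}^N\theta_m\le0.01. \tag{6.3}
$$

**Definition 6.1** (Hard instance). A *piece* consists of a node $\nu$, of some depth $i$, and vectors $a,\mu\in\mathbb R^i$ with
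$$
|a_l|\le w_{i+1-l}\ \text{ for all }l,\qquad \mu\ge0,\qquad\|\mu\|\le12 .
$$
It defines the affine function
$$
p(x)\equiv\sum_{l=1}^i(a_l-\mu_l)\,x_{\nu(l)}-\frac iN .
$$
Fix a leaf $\pi$. For $k\in[\![N,2N]\!]$, the piece is *$k$-admissible* if
$$
\sum_{l\le\min\{k,i\}:\ \nu(l)=\pi(l)}\mu_l\ \ge\ 6 .
$$
Let $P_k$ be the maximum of the $k$-admissible pieces, and define
$$
F_k(x)\equiv P_k(x)+\frac{\|x\|^2}{2N},\qquad F\equiv F_{2N}.
$$
Let $k(x)$ be the least $k\in[\![N,2N]\!]$ such that $x$ is quiet at $\pi(k)$, or $2N$ if there is none. The oracle is
$$
G(x,s)\equiv\partial_sF_{k(x)}(x).
$$

The maxima are attained by compactness. We have $F_k\le F$, and $F_k$ depends on $\pi$ only through $\pi(k)$. Every piece satisfies $\|\mu\|_1\le12\sqrt{2N}\le17N$. By (6.2) and (6.3), every piece also has $\|\nabla p\|\le20$. Thus $F$ is $\frac1N$-strongly convex, and its Lipschitz constant over $S$ is at most $20+L/2\le L$.

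**Lemma 6.2.** There is a point $u\in B_{2\sqrt N}[0]$ such that $F(x)>F(u)+1$ whenever $x$ is quiet at $\pi$.

*Proof.* Let $u=\sum_{l=1}^{2N}e_{\pi(l)}$. By (6.2), $\|u\|^2\le4N$. The number $u_\nu$ is within $2N/J$ of $1$ if $\nu$ is on the path to $\pi$, and within $2N/J$ of $0$ otherwise. Every $2N$-admissible piece therefore satisfies
$$
p(u)\le0.01-6+18N\cdot2N/J\le-5.9 .
$$
Hence $F(u)\le-3.9$.

If $x$ is quiet at $\pi$, the piece with $\nu=\pi$, $a=0$ and $\mu=(0,\dots,0,6)$ gives $F(x)\ge-6\delta-2\ge-2.1$. $\square$

### 6.2. Validity of the oracle

The next lemma constructs the substitutes. Passing to a substitute loses value when the last known coordinates of $x$ are large. The weights $w_m$ ensure that the omitted piece is then correspondingly far below the maximum.

**Lemma 6.3.** Let $k\in[\![N,2N]\!]$, and let $x$ be quiet at $\pi(k)$. Let $p$ be a piece that is $2N$-admissible but not $k$-admissible, and set $t\equiv P_k(x)-p(x)$. Then $t\ge\frac1{2N}$. Moreover, for each $M\in[\![1,N]\!]$ there is a $k$-admissible piece $p_M$ with
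$$
\|\nabla p_M-\nabla p\|\le\frac{17}{\sqrt M},\qquad P_k(x)-p_M(x)\le\frac{t}{2\theta_M}. \tag{6.4}
$$

*Proof.* Let $p$ be given by $(\nu,a,\mu)$, with $\nu$ of depth $i$. The hypothesis on $p$ forces $\nu(l)=\pi(l)$ for some $l>k$. Therefore $i\ge k+1$, the two paths agree through depth $k+1$, and $\sum_{l\le k}\mu_l<6$.

Write $y_l\equiv x_{\nu(l)}$, so that $|y_l|\le\delta$ for $l\ge k$. Define
$$
\eta\equiv\max\Big\{0,\ \max_{l\le k}(-y_l)\Big\},\qquad W\equiv\sum_{l=1}^kw_{k+1-l}|y_l|,\qquad V\equiv\sum_{l=1}^kv_{k+1-l}|y_l| .
$$

Consider the piece at the node $\pi(k)$ whose first vector has entries $w_{k+1-l}\operatorname{sign}(y_l)$, and whose second vector puts mass $12$ on an index $l\le k$ minimizing $y_l$. This piece is $k$-admissible. Since $\min_{l\le k}y_l\le\delta-\eta$, it gives
$$
P_k(x)\ge W+12\eta-12\delta-k/N .
$$

For $l\le k$ we have $|a_l|\le w_{k+2-l}=w_{k+1-l}-v_{k+1-l}$. Treating the indices $l\le k$ and $l>k$ separately gives
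$$
a^\top y\le W-V+\delta,\qquad -\mu^\top y\le6\eta+17N\delta .
$$
Since $p(x)=a^\top y-\mu^\top y-i/N$ and $i\ge k+1$,
$$
t\ge V+6\eta+\frac1N-30N\delta=V+6\eta+\frac1{2N}.
$$
This proves the first claim. It also shows that
$$
V\le t,\qquad-\mu^\top y\le t. \tag{6.5}
$$

Let $\chi\in\mathbb R^i$ be the indicator vector of $[\![k-M+1,k]\!]$, and set
$$
\mu'\equiv\Big(1-\frac1{2\sqrt M}\Big)\mu+\frac6M\chi .
$$
Then $\mu'\ge0$ and $\|\mu'\|\le12-6/\sqrt M+6/\sqrt M=12$. Also $\sum_{l\le k}\mu'_l\ge6$. So $(\nu,a,\mu')$ is a $k$-admissible piece, which we take as $p_M$.

We have $\|\mu'-\mu\|\le12/\sqrt M$, so (6.2) gives the first inequality in (6.4). Since $v_m$ is nonincreasing, $\chi^\top y\le V/v_M$. By (6.5),
$$
P_k(x)-p_M(x)=t-\frac{\mu^\top y}{2\sqrt M}+\frac6M\chi^\top y\le\frac{3t}2+\frac{3t}{8\theta_M}\le\frac t{2\theta_M},
$$
where the last step uses $\theta_M\le1/12$. $\square$

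**Proposition 6.4.** For every leaf $\pi$, the map $G$ is an $\omega$-subdifferential of $F$ over $S$, and $F(x)=F_{k(x)}(x)$ for all $x\in S$.

*Proof.* Fix $x\in S$ and let $k=k(x)$. Either $k=2N$, or $x$ is quiet at $\pi(k)$ and Lemma 6.3 applies. In both cases $F_k(x)=F(x)$. Together with $F_k\le F$, this proves (4.1).

For (4.2), let $s>0$, $y\in S$ and $d=y-x$, with $\|d\|\le s/(2L)$. Define
$$
H\equiv\partial_{s/2}P_k(x),\qquad\zeta\equiv\tfrac12\sqrt{s/N}.
$$
The $\frac s2$-subdifferential of $\|\cdot\|^2/(2N)$ at $x$ is $B_{2\zeta}[x/N]$. Therefore
$$
\sigma_{G(x,s)}(d)\ge\sigma_H(d)+x^\top d/N+2\zeta\|d\| .
$$
Since $x,y\in S$, we also have $\|d\|\le LN$. Hence $\|d\|^2\le sN$, which gives $\|d\|^2/(2N)\le\zeta\|d\|$. It thus suffices to prove that every $2N$-admissible piece $p$ satisfies
$$
p(y)\le P_k(x)+\sigma_H(d)+\zeta\|d\|+s\,\omega(\|d\|/s). \tag{6.6}
$$

**Case 1:** $p$ is $k$-admissible. Let $p'$ be a $k$-admissible piece attaining $P_k(y)$. Both $P_k$ and $p'$ are $20$-Lipschitz, so $P_k(x)-p'(x)\le40\|d\|\le s/2$. Thus $\nabla p'\in H$, and
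$$
p(y)\le p'(y)\le P_k(x)+\sigma_H(d).
$$

In the remaining cases $p$ is not $k$-admissible, so $k<2N$ and Lemma 6.3 applies. With $t$ as in that lemma, every $g\in H$ satisfies
$$
p(y)\le P_k(x)+\sigma_H(d)+\|\nabla p-g\|\,\|d\|-t. \tag{6.7}
$$
By (6.4), $\nabla p_M\in H$ whenever $t\le s\theta_M$.

**Case 2:** $t\le s\theta_N$. We have $t\ge1/(2N)$ and, by (6.1), $\theta_N\le1/(2500N)$. Hence $s\ge1250$ and $\zeta\ge17/\sqrt N$. Taking $g=\nabla p_N$ in (6.7) proves (6.6).

**Case 3:** $t>s\theta_N$. Let $M$ be the least index with $t>s\theta_M$. If $M=1$, let $g$ be any subgradient of $P_k$ at $x$. If $M>1$, let $g=\nabla p_{M-1}$. In both cases $g\in H$ and $\|\nabla p-g\|\le40/\sqrt M$. By (4.3) with $r=\|d\|/s$,
$$
\frac{40}{\sqrt M}\|d\|-s\,\omega(\|d\|/s)\le s\theta_M<t .
$$
Substituting this into (6.7) proves (6.6). $\square$

### 6.3. Counting queries

**Lemma 6.5.** Let $\pi$ be a uniformly random leaf. If an algorithm makes at most $N-1$ queries to $(F,G)$ and outputs a point of $S$, then its output is quiet at $\pi$ with probability at least $0.99$.

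*Proof.* Condition on the randomness of the algorithm, and pad it to exactly $N-1$ queries. Let $x^1,\dots,x^{N-1}$ be the query points and $x^N$ the output. Let $E_j$ be the event that $x^i$ is quiet at $\pi(N+i)$ for all $i\in[\![1,j]\!]$.

We claim that $\pi(N+j)$ determines whether $E_j$ holds and, if it does, the answers to all queries among $x^1,\dots,x^j$. This is trivial for $j=0$. Assume it for $j-1$. On $E_{j-1}$, the point $x^j$ and any slack requested with it are determined by $\pi(N+j-1)$. So $\pi(N+j)$ determines whether $E_j$ holds. If it does, then $k(x^j)\le N+j$, and $\pi(N+j)$ determines both $k(x^j)$ and the function $F_{k(x^j)}$. By Proposition 6.4, this function determines the returned value and the returned set. This proves the claim.

Now condition on a value of $\pi(N+j-1)$ for which $E_{j-1}$ holds. The point $x^j$ is then fixed, and $\pi(N+j)$ is uniform among $b$ children. There are fewer than $J$ children at which $x^j$ is not quiet. Otherwise their disjoint subtrees would contain $J$ distinct nodes $\nu$ with
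$$
\sum_\nu(x^j_\nu)^2>J\delta^2\ge L^2N^2/2>2\|x^j\|^2,
$$
contrary to (6.2). Thus $\mathbb P[E_{j-1}\setminus E_j]\le J/b$, and $\mathbb P[E_N]\ge1-NJ/b=0.99$. $\square$

We now drop the normalization (6.1).

**Theorem 6.6.** Let $\omega$ be a remainder with constant $L$. In either setting of Definition 4.3, assume $L/\gamma\ge10^8$, and let
$$
N\equiv\left\lfloor10^{-8}\min\{(L/\gamma)^2,\ N_\omega(\gamma)\}\right\rfloor .
$$
For every randomized algorithm that makes fewer than $N$ queries, there is an instance on which its error exceeds $\epsilon$ with probability at least $0.99$. In this instance, $C$ and $S$ are Euclidean balls, and the dimension is polynomial in $L/\gamma$.

*Proof.* Lemma 4.5 gives $N\ge1$. In the strongly convex setting, define $R\equiv4\sqrt{\epsilon/\alpha}$. Then $\epsilon/R\le\gamma$ in both settings. Set
$$
\tau\equiv\frac{R}{4\sqrt N},\qquad\hat L\equiv\frac{L\tau}{\epsilon},\qquad\hat\omega(r)\equiv\omega(\tau r/\epsilon).
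$$
The function $\hat\omega$ is a remainder with constant $\hat L$, and $\hat\omega^*(\kappa)=\omega^*(\kappa\epsilon/\tau)$.

We check (6.1) for $(N,\hat L,\hat\omega)$. First, $\hat L\ge L/(4\gamma\sqrt N)\ge40$. Second, $2500\cdot160^2N<N_\omega(\gamma)$, so Lemma 4.5 gives
$$
\sum_{m=1}^N\hat\omega^*(40/\sqrt m)\le\Phi(N,160\gamma)\le\frac{\Phi(2500\cdot160^2N,\gamma)}{2500}<\frac1{2500}.
$$

Construct $F$, $G$ and $S$ from $(N,\hat L,\hat\omega)$, and define
$$
f(x)\equiv\epsilon F(x/\tau),\qquad G_f(x,s)\equiv\frac\epsilon\tau\,G(x/\tau,\,s/\epsilon),\qquad C\equiv B_{R/2}[0]\subset\tau S .
$$
By Proposition 6.4, $G_f$ is an $\omega$-subdifferential of $f$ over $\tau S$. The function $f$ is $L$-Lipschitz over $\tau S$. It is strongly convex with modulus $16\epsilon/R^2$, which equals $\alpha$ in the strongly convex setting.

The set $C$ contains $\tau u$, where $u$ is the point of Lemma 6.2. By Lemmas 6.2 and 6.5, the error exceeds $\epsilon$ with probability at least $0.99$ when $\pi$ is random. The same therefore holds for some fixed $\pi$. Finally, $n$ is polynomial in $N$ and $\hat L$, and hence in $L/\gamma$. $\square$

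### 6.4. The optimal rates

**Theorem 6.7.** Let $\omega$ be a remainder with constant $L$. In either setting of Definition 4.3, if $L/\gamma\ge10^8$, then the query complexity is
$$
\Theta\big(\min\{(L/\gamma)^2,\ N_\omega(\gamma)\}\big),
$$
with absolute implied constants.

*Proof.* The lower bound is Theorem 6.6. Theorems 5.3 and 5.4 give the upper bound $O(N_\omega(\gamma))$. Since $S$ is open, (4.1) implies $G(x,0)\subset\partial f(x)$. The projected subgradient method is therefore available. It uses $O(L^2R^2/\epsilon^2)$ queries in the convex setting and $O(L^2/(\alpha\epsilon))$ in the strongly convex setting [3, Theorems 3.2 and 3.9]. Both bounds are $O((L/\gamma)^2)$. $\square$

**Corollary 6.8** (Almost-functional subdifferentials). Consider almost-functional subdifferentials with associated constants $(L,\beta_0)$, where $\beta_0>0$. Let $A=L/\gamma\ge10^8$ and $K=\max\{A,\beta_0/\gamma^2\}$. The query complexity is
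$$
\Theta\!\left(\min\left\{A^2,\ \frac{K}{1+\ln(K/A)}\right\}\right).
$$
In particular, when all other constants are fixed and $\epsilon\to0$, it is $\Theta(\epsilon^{-2}/\log\epsilon^{-1})$ in the convex setting and $\Theta(\epsilon^{-1}/\log\epsilon^{-1})$ in the strongly convex setting.

*Proof.* Combine Theorem 6.7 with Proposition 4.6. $\square$

**Corollary 6.9** (The quadratic remainder is critical). Let $\omega(r)=(Lr)^q$ with $q>1$, and let $A=L/\gamma\ge10^8$. Up to factors depending only on $q$, the query complexity is
$$
\begin{cases}
A^{q/(q-1)}&\text{if }q>2,\\
A^2/\ln A&\text{if }q=2,\\
A^2&\text{if }1<q<2.
\end{cases}
$$

*Proof.* Let $q'=q/(q-1)$. For $\kappa\le L$,
$$
(\tfrac12-2^{-q})(\kappa/L)^{q'}\le\omega^*(\kappa)\le(\kappa/L)^{q'}.
$$
The lower estimate follows by taking $Lr=\frac12(\kappa/L)^{1/(q-1)}$ in (4.3). The upper estimate holds because $\kappa r-\omega(r)$ is positive only when $Lr<(\kappa/L)^{1/(q-1)}$.

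Thus, for $N\le A^2$, the sum $\Phi(N,\gamma)$ has order $(N/A^2)^{q'/2}\sum_{m\le N}m^{-q'/2}$. In the three cases, this has order $N/A^{q'}$, $N\ln(N+1)/A^2$ and $(N/A^2)^{q'/2}$, respectively. The claim follows from Theorem 6.7. $\square$

## 7. Conclusion

The $O(\epsilon^{-2})$ and $O(\epsilon^{-1})$ guarantees of TRAFS for almost-functional subdifferentials have the optimal dimension-free exponents. For fixed problem constants, each can be improved by a factor of order $\log\epsilon^{-1}$ and by no more. The same sum $\Phi$ governs both sides: it measures the progress of a run of short steps in the algorithm, and the total weight needed to conceal the path in the hard instance. Any polynomial improvement must therefore use additional structure in the objective or the oracle, or a restriction on the dimension.
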